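# Model-free Reinforcement Learning for Recursive Markov Decision Processes with Multiple Exits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive Markov Decision Processes (RMDPs) model controlled probabilistic programs whose procedures return one of several values, called exits. Recursive Q-learning is known to converge when there is one exit or no randomness. We settle the remaining case. The algorithm can diverge with two exits, even if every strategy terminates in finite expected time. It converges, up to the mesh of its grid, when costs are positive and optimal values are finite. With a lower bound placed on the values it reads, it also converges for costs of either sign if every strategy has finite expected running time. A variant converges exactly in both settings. In the second it needs only polynomially many samples, whereas in the first no algorithm has such a guarantee.

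## 1 Introduction

Recursive Markov Decision Processes (RMDPs) [4] are models of probabilistic programs that are steered by a controller. A procedure may call any procedure, including itself, and returns through one of finitely many exits. With a single exit, the caller learns nothing from the callee, so the costs of pending calls add up as they do in a Branching MDP (BMDP). With several exits, RMDPs are as expressive as MDPs with a pushdown stack, and this additivity is lost.

Consider a cloud task that reports success (exit 1) or failure (exit 2). A cheap server runs it in 1 hour and fails half of the time. A reliable one takes 3 hours. If a failure costs the caller $s$ further hours, the cheap server is better exactly when $1+s/2<3$. The caller may react to a failure by launching more tasks, or by reporting failure to its own caller. So $s$ depends on the whole call stack and on probabilities that we may not know.

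Hahn et al. [7] proposed *Recursive Q-learning* for such systems. It indexes each Q-value by a vector that estimates the cost still to come after each exit. They proved convergence for one exit and for deterministic transitions, and left stochastic RMDPs with several exits without a guarantee. The difficulty is that the table computes the address at which it is read next. Moreover, the table is infinite, nothing is discounted, and the noise grows with the values.

We resolve this problem with the idea that the same authors used for BMDPs [6]: replace contraction by a comparison with a fixed point scaled by a factor $\kappa$. With several exits, values are functions, and the appropriate scaling is $u\mapsto\kappa u(\cdot/\kappa)$, which commutes with procedure calls. We construct a fixed point $u$ that tolerates small adversarial errors in the transition probabilities. All its scaled copies tolerate the same errors, so one of them bounds the learner's values.

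### 1.1 Related work

Optimal termination probabilities of multi-exit RMDPs cannot be approximated algorithmically [4], while single-exit RMDPs with positive costs can be solved in polynomial time [3]. The equations over exit vectors and the learning algorithm are from [7]. That paper also gives a model-based PAC result, which assumes known bounds for all models near the true one and is shown to be efficient only for one exit.

Q-learning was analysed for finite discounted MDPs in [13]. Our induction over upper and lower bounds follows Tsitsiklis [11], whose result for monotone operators assumes bounded iterates. Yu and Bertsekas [14] proved boundedness for finite shortest path problems, and comparing the iterates with slightly perturbed models appears in their proof. Recent results cover undiscounted reachability in finite MDPs [2] and continuous state spaces [9, 12]. In none of these is the successor address a function of the table.

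Using one transition to update many entries goes back to Kaelbling [8], and analysis by epochs is as in [5]. Tail bounds for recursive programs without a controller were studied in [1].

### 1.2 Summary of the results

An RMDP is *proper* if all strategies terminate in finite expected time.

- Tabular Recursive Q-learning can diverge on a proper RMDP with two exits, for all sufficiently fine grids (Theorem 10).
- With positive costs and finite optimal values, it converges up to an error proportional to the mesh, even if some strategies never terminate. The same holds on every proper RMDP once the values it reads are bounded from below (Theorem 9).
- A variant that shares samples and refines its grid converges exactly in both settings (Theorem 8).
- On proper RMDPs, the number of samples needed is linear in the number of exits and polynomial in the expected running time, up to logarithmic factors (Theorem 11). With positive costs alone it can be exponential (Theorem 13).

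To our knowledge, no model-free algorithm was previously known to converge on stochastic multi-exit RMDPs.

## 2 Problem Definitions

### 2.1 Preliminaries

Vectors are ordered pointwise. For $v\in\mathbb R^k$, let $\mathrm{sp}(v)=\max v-\min v$, and let $v+t$ add the scalar $t$ to every entry. We call $v$ *normalised* if $\min v=0$. We write $\langle p,f\rangle=\sum_o p(o)f(o)$. The notation $\tilde O$ hides factors polylogarithmic in the parameters.

### 2.2 Recursive Markov Decision Processes

**Definition 1.** An RMDP with $k$ exits has a finite set $P$ of nodes and a finite nonempty set $A(q)$ of actions for each node $q$. Each pair $(q,a)$ has a cost $c(q,a)\in\mathbb R$ and a distribution $p(q,a)$ over *outcomes*. An outcome is a *move* $q'\in P$, a *call* $(e;r_1,\dots,r_k)\in P^{k+1}$, or an *exit* $j\in\{1,\dots,k\}$.

A state is either a pair $(q,\beta)$, where $\beta$ is a stack of calls, or a terminal state $j\le k$. A move replaces the current node. A call is pushed onto the stack, and control passes to $e$. Exit $j$ pops the top call and passes control to its node $r_j$. If the stack is empty, it leads to the terminal state $j$.

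This is the model of [4, 7] with the ports of boxes contracted, as in the algorithm of [7]. A procedure with fewer than $k$ exits repeats a return node. Our costs are negated rewards.

### 2.3 Strategies

Strategies may use randomisation and the entire history. A run from $q$ starts with an empty stack. Let $\tau$ be its number of steps, $c_t$ its costs, and $\mathrm{ex}$ its terminal state. A strategy is *proper* from $q$ if $\mathbb E\tau<\infty$. We assume one of the following.

- **(Pos)** All costs are at least $c_{\min}>0$, and every node has a proper strategy.
- **(Prop)** Every strategy is proper from every node. We scale the costs so that $|c|\le1$.

For an *exit vector* $v\in\mathbb R^k$, define
$$Q^*(q,v,a)=\inf_\sigma\ \mathbb E^\sigma_q\Big[\sum_{t<\tau}c_t+v_{\mathrm{ex}}\Big],\qquad V^*(q,v)=\min_aQ^*(q,v,a),$$
where $\sigma$ ranges over the proper strategies that start with $a$. These values are finite. Under (Pos), improper strategies have infinite cost, so $V^*(q,\mathbf 0)$ is the optimal expected total cost in both settings.

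The start of the run and every call begin an *activation*, which lasts until the matching exit. Let $h_t$ count the activations alive at time $t$, so $h_t=|\beta|+1$ before termination and $h_t=0$ afterwards. A step changes $h_t$ by at most one. Hence $h_t\le t+1$ and $h_t\le\max\{\tau-t,0\}$. In particular, $\mathbb Eh_t\to0$ under every proper strategy.

Under (Prop) there is a finite $K$ with $\mathbb E\tau\le K$ for all nodes and strategies. Otherwise, playing a strategy with $\mathbb E\tau\ge2^r$ with probability $2^{-r}$, for $r\ge1$, would be improper. Let $\bar h_n=\sup_{q,\sigma}\mathbb E^\sigma_qh_n$.

**Lemma 2.** *Under (Prop), there is $m=O(K^2\log 2K)$, depending only on $K$, such that*
$$\bar h_n\le(n+1)\exp\Big(-\frac{\lfloor n/m\rfloor}{6m+6}\Big).$$

*Proof.* By Markov's inequality, an activation begins at time $t$ with probability at most $\Pr(\tau>t)\le K/(t+1)$. Given the history, it is still alive at time $m$ with probability at most $K/(m-t+1)$. Therefore
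$$\bar h_m\le\sum_{t=0}^m\frac{K^2}{(t+1)(m-t+1)}\le\frac{2K^2(1+\ln(m+1))}{m+2}.$$
Choose $m$ so that the right side is at most $1/2$.

Cut the run into blocks. A block ends after $m$ steps, or earlier if the activation in which it started ends. It changes $h$ by $Z-1$, where $0\le Z\le m+1$ and the conditional mean of $Z$ is at most $1/2$.

Put $\gamma=1/(2m+2)$. Since $e^x\le1+4x/3$ on $[0,1/2]$, the conditional mean of $e^{\gamma(Z-1)}$ is at most $e^{-\gamma/3}$. After $r$ blocks we thus have $\mathbb E[e^{\gamma h};\,h\ge1]\le e^{\gamma}e^{-\gamma r/3}$. This gives $\Pr(\tau>rm)\le e^{-\gamma r/3}$, and the claim follows from $h_n\le n+1$. ∎

## 3 Fixed Point Equations

We extend a function $U:P\times\mathbb R^k\to\mathbb R$ to outcomes by
$$U[j](v)=v_j,\qquad U[q'](v)=U(q',v),\qquad U[(e;r_1,\dots,r_k)](v)=U\big(e,(U(r_j,v))_{j\le k}\big),$$
and define
$$TU(q,v,a)=c(q,a)+\sum_op(q,a)(o)\,U[o](v).$$

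Call $U$ *regular* if it is monotone in $v$ and $U(q,v+t)=U(q,v)+t$. Regular functions are 1-Lipschitz in the maximum norm. If $U\le U'$ and *at least one* of them is regular, then $U[o]\le U'[o]$. This lets us compare a learnt table, which need not be monotone, with regular functions.

The function $V^*$ is regular and, as in [7],
$$Q^*=TV^*.\tag{$\spadesuit$}$$
Indeed, after a call, a proper strategy consists of a proper strategy from $e$ followed almost surely by a proper strategy from some $r_j$. Conversely, nearly optimal strategies for these parts can be concatenated.

A regular $U$ and a vector $v$ determine a function $\hat U$ on states. Set $v^U_\beta=v$ for the empty stack. When $(e;r_1,\dots,r_k)$ is pushed onto $\beta$, the new vector is $(U(r_j,v^U_\beta))_{j\le k}$. Put $\hat U(q,\beta)=U(q,v^U_\beta)$ and $\hat U(j)=v_j$. Checking the three kinds of outcome shows that
$$\text{if $o$ leads from $(q,\beta)$ to $s'$, then }\ \hat U(s')=U[o](v^U_\beta).\tag{$\clubsuit$}$$

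We now enclose $V^*$ between two sequences. Fix an error allowance $\theta\ge0$, and fix $b,B\ge0$ such that
$$L_0(q,v):=\min v-b\ \le\ V^*(q,v)\ \le\ \max v+B=:U_0(q,v).$$
For $n\ge1$ let
$$\underline Q_n=TL_{n-1}-\theta,\qquad L_n=\max\{L_0,\min_a\underline Q_n\},$$
$$\overline Q_n=TU_{n-1}+\theta,\qquad U_n=\min\{U_0,\min_a\overline Q_n\}.$$

**Theorem 3.** *These sequences have the following properties.*

*(a) All $L_n$ and $U_n$ are regular. Moreover, $L_n\le L_{n+1}\le V^*\le U_{n+1}\le U_n$ and $\underline Q_n\le Q^*\le\overline Q_n$.*

*(b) Under (Prop), $\underline Q_n$ and $\overline Q_n$ are within $\theta K+(\mathrm{sp}(v)+b+B+K)\bar h_n$ of $Q^*$.*

*(c) Under (Pos), if $b=0$, $\theta<c_{\min}$ and $v$ is normalised, their limits are within $\theta Q^*/c_{\min}$ of $Q^*$.*

*Proof.* (a) Compositions, averages, minima and maxima preserve regularity. The inequalities follow by induction from (♠).

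For the other parts, consider any state $(q,\beta)$ and action $a$, with random successor $s'$. By (a) and (♣),
$$\hat U_{l+1}(q,\beta)\le U_{l+1}(q,v_\beta^{U_l})\le c(q,a)+\theta+\mathbb E\hat U_l(s').$$
The reverse inequalities hold for $L$, with $-\theta$ and a minimising action. Let $s_n$ be the state after $n$ steps. Iterating gives
$$\overline Q_n(q,v,a)\le\mathbb E^\sigma_q\Big[\sum_{t<\min(\tau,n)}(c_t+\theta)+\hat U_0(s_n)\Big]\tag{1}$$
for every $\sigma$ starting with $a$, and
$$\underline Q_n(q,v,a)\ge\mathbb E^\sigma_q\Big[\sum_{t<\min(\tau,n)}(c_t-\theta)+\hat L_0(s_n)\Big]\tag{2}$$
for some such $\sigma$. If $\tau\le n$, the last terms both equal $v_{\mathrm{ex}}$. Otherwise they are $\max v+Bh_n$ and $\min v-bh_n$.

(b) The terms $\theta$ contribute at most $\theta K$. Given the first $n$ steps, the expected remaining time is at most $Kh_n$. So each right side differs from the full expected cost of its strategy by at most the stated bound.

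(c) For a proper $\sigma$, the right side of (1) tends to $\mathbb E[\sum_{t<\tau}(c_t+\theta)+v_{\mathrm{ex}}]$. As $v\ge\mathbf 0$, this is at most $1+\theta/c_{\min}$ times the cost of $\sigma$.

The right side of (2) is at least $1-\theta/c_{\min}$ times the optimal $n$-step cost, with $v_{\mathrm{ex}}$ charged on termination. For non-negative costs and finitely many actions, optimal $n$-step costs converge to the optimal total cost [10, Sect. 7.3]. ∎

The next fixed point is the one that we scale. It charges one unit per step and lets an adversary choose the outcome with a small probability.

**Theorem 4.** *Under (Pos) or (Prop), there are $\delta\in(0,1)$, $B_0<\infty$ and a regular $u$ with $\min v+1\le u(q,v)\le\max v+B_0$ and $u=Gu$, where*
$$Gu(q,v)=1+\min_a\Big\{(1-\delta)\sum_op(q,a)(o)\,u[o](v)+\delta\max_ou[o](v)\Big\}.$$

*Proof.* Fix a proper strategy $\sigma_q$ from each node $q$. Choose $N\ge1$ such that $\mathbb Eh_N\le1/4$ under each of them. Put $\delta=1/(4N(N+1))$ and $B_0=2N$.

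Let $u_0(q,v)=\max v+B_0$ and $u_{n+1}=\min\{u_0,Gu_n\}$. These functions are regular, decrease with $n$, and are at least $\min v+1$. Being 1-Lipschitz, they converge locally uniformly to a regular $u$ with $u=\min\{u_0,Gu\}$. It remains to show $Gu\le u_0$.

Take $v=\mathbf 0$ and run $\sigma_q$. In each step, with probability $\delta$, replace the outcome by one that maximises $\hat u$ at the successor. After the first replacement, choose actions arbitrarily. In this perturbed run,
$$\mathbb Eh_N\le\tfrac14+\delta N(N+1)=\tfrac12.$$
So one activation leaves at most half an activation behind on average, as in a subcritical branching process.

By $u\le Gu$ and (♣), the value of $\hat u$ at a state is at most one plus its expected value at the successor. Also $\hat u(s_N)\le B_0h_N$. Hence $Gu(q,\mathbf 0)\le N+B_0/2=B_0$. Regularity now gives $Gu(q,v)\le\max v+B_0$. ∎

## 4 Q-learning

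The learner keeps a table with an *entry* $Q(q,v,a)$ for normalised vectors $v$. The initial values are arbitrary, but do not depend on $v$. In step $i$ it selects a pair $(q_i,a_i)$ and a rate $\lambda_i\in[0,1]$. It then observes the cost and a fresh outcome $o_i\sim p(q_i,a_i)$.

Values are read from the table, and targets are formed, by
$$V_i(q,v)=\min v+\max\big\{-b,\ \min_aQ_i(q,[v],a)\big\},\qquad y_i(v)=c(q_i,a_i)+V_i[o_i](v).$$
Here $[v]$ is the address of $v$, defined below, and $-b$ is the *floor*. Updating an entry towards $y$ replaces its value $Q$ by $(1-\lambda_i)Q+\lambda_iy$.

**Definition 5.** We consider two learners.

- The *episodic learner* has a mesh $\eta>0$. Its address $[v]$ rounds each entry of $v-\min v$ to the nearest multiple of $\eta$. An episode starts at a node $q_0$ with vector $\mathbf 0$. At node $q_i$ with vector $v_i$, the learner updates $(q_i,v_i,a_i)$ towards $y_i(v_i)$. On a call it saves $v_i$ and continues with $[w]$, where $w_j=V_i(r_j,v_i)$. On the matching exit it restores $v_i$. Every available action is chosen with probability bounded away from zero, as in $\epsilon$-greedy exploration. A new episode starts on termination, and also with a fixed probability $\zeta\in(0,1)$ after each step.
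- The *sharing learner* uses $[v]=v-\min v$, and we set $\eta=0$. It updates $(q_i,v,a_i)$ towards $y_i(\lfloor v\rfloor_i)$ for *every* normalised $v$. Here $\lfloor v\rfloor_i$ caps the entries at $m_i$ and rounds them down to multiples of $2^{-m_i}$, for non-decreasing positive integers $m_i\to\infty$. Its table is constant on the cells of the current grid, and hence finitely represented.

Without a floor ($b=\infty$), the episodic learner is the tabular Recursive Q-learning of [7].

We call the floor *admissible* under (Pos) if $b=0$. Under (Prop) it is admissible if $0\le b<\infty$ and $V^*(q,\mathbf 0)\ge-b$ for all $q$. Under (Pos), a non-negative table stays non-negative, so the floor has no effect and our results apply to the unmodified algorithm.

## 5 Convergence of Q-Learning for RMDPs

We first express the noise in a form that does not involve the Q-values. We then bound the values by a scaled copy of $u$. Next, we tighten this bound along the sequences of Theorem 3, for each learner in turn. Finally, we show that the floor cannot be dropped under (Prop).

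Until Section 5.4, we assume (Pos) or (Prop), an admissible floor, and $\mathbb E\sum_i\lambda_i^2<\infty$.

### 5.1 Boundedness

Fix an entry $x=(q,v,a)$ and times $n\le i$. Let $s$ and $l$ range over the steps in $[n,i)$ that update $x$. Write $p=p(q,a)$ and
$$\pi=\prod_s(1-\lambda_s),\qquad\alpha_s=\lambda_s\prod_{l>s}(1-\lambda_l),\qquad W_{n,i}(x)=\sum_s\alpha_s(\mathbf 1_{o_s}-p).$$
Then $\pi+\sum_s\alpha_s=1$. So if the target in each of these steps is at most $\gamma+f(o_s)$, we have
$$Q_i(x)\le\pi Q_n(x)+(1-\pi)\big(\gamma+\langle p,f\rangle\big)+\langle W_{n,i}(x),f\rangle.\tag{$\heartsuit$}$$
The same holds with both inequalities reversed. This is a statement about each run, so $f$ may depend on the run.

Call a time $n$ *$\xi$-quiet* if $\|W_{n,i}(x)\|_\infty\le\xi$ for all $i\ge n$ and all $x$.

**Lemma 6.** *Almost surely, for every $\xi>0$ there are infinitely many $\xi$-quiet times.*

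*Proof.* Fix $n$ and let $Z_i=\sum_x\|W_{n,i}(x)\|_2^2$. For the sharing learner, $W$ does not depend on $v$, and we sum over pairs $(q,a)$ only. Let $\mathcal F_i$ be the history just before $o_i$ is drawn.

Each step changes one summand. The vector $\mathbf 1_{o_i}-p$ has conditional mean zero and expected squared norm at most one. Thus $\mathbb E[Z_{i+1}\mid\mathcal F_i]\le Z_i+\lambda_i^2$, and $Z_i+\mathbb E[\sum_{s\ge i}\lambda_s^2\mid\mathcal F_i]$ is a non-negative supermartingale.

By the maximal inequality, $n$ fails to be $\xi$-quiet with probability at most $\xi^{-2}\,\mathbb E\sum_{s\ge n}\lambda_s^2$, which tends to zero. So almost surely infinitely many times are $\xi$-quiet. It suffices to consider rational $\xi$. ∎

**Lemma 7.** *Almost surely there is $B<\infty$ such that, for all large $i$, all nodes $q$ and all addresses $v$,*
$$-b\le V_i(q,v)\le\max v+B.$$

*Proof.* The lower bound is the floor. Take $u,\delta,B_0$ from Theorem 4, and let $p_{\min}$ be the least positive transition probability. First choose a $\delta p_{\min}$-quiet time $n$. The table $Q_n$ takes finitely many values, so we can then choose
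$$\kappa\ge\max\{1,\ \sup|Q_n|,\ \max|c|+\eta\}.$$
The function $u_\kappa(q,v)=\kappa u(q,v/\kappa)$ is regular, and $u_\kappa[o](v)=\kappa u[o](v/\kappa)$. We show by induction on $i\ge n$ that $V_i\le u_\kappa$ at all addresses.

Fix $q$ and an address $v$. Let $a$ attain the minimum in $Gu(q,v/\kappa)$, and put $f(o)=u_\kappa[o](v)\ge0$. By the induction hypothesis, each target for $(q,v,a)$ in a step $s\in[n,i)$ is at most $\kappa+f(o_s)$. Here the rounding of the episodic learner adds at most $\eta$, and that of the sharing learner only decreases the argument of $u_\kappa$.

The vector $W=W_{n,i}(q,v,a)$ sums to zero and vanishes outside the support of $p$. So $W+\delta p$ is non-negative and has total mass $\delta$, which gives $\langle W,f\rangle\le\delta(\max f-\langle p,f\rangle)$. Using $Q_n\le\kappa$ and $f\ge0$ in (♡), we obtain
$$Q_i(q,v,a)\le\kappa+(1-\delta)\langle p,f\rangle+\delta\max f=u_\kappa(q,v).$$
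As $-b\le u_\kappa(q,v)$, the induction is complete. Take $B=\kappa B_0$. ∎

In the next two proofs we fix a run for which both lemmas hold. We enlarge $B$ so that $V^*\le U_0$, and use the sequences of Theorem 3 with $\theta=\eta$.

### 5.2 Convergence for the sharing learner

**Theorem 8.** *Suppose that, for every pair $(q,a)$, the rates of the steps that select it almost surely sum to infinity. Then, almost surely, the table of the sharing learner converges to $Q^*$, uniformly on bounded sets of normalised exit vectors.*

*Proof.* We prove by induction on $n$ that, for all $R,\epsilon>0$ and all large $i$,
$$L_n-\epsilon\le V_i\le U_n+\epsilon\quad\text{wherever }\mathrm{sp}(v)\le R.$$
Lemma 7 gives the case $n=0$.

Assume the claim for $n$, and let $v$ be normalised with $\mathrm{sp}(v)\le R$. By Lemma 7, late targets for $v$ read only vectors of span at most $R+b+B$. Also, $\lfloor v\rfloor_i$ is eventually within $\epsilon$ of $v$. So, uniformly in such $v$, these targets eventually lie between
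$$c(q_i,a_i)+L_n[o_i](v)-3\epsilon\quad\text{and}\quad c(q_i,a_i)+U_n[o_i](v)+3\epsilon.$$

Apply (♡) from a later $\xi$-quiet time. The weight $\pi$ tends to zero and does not depend on $v$. The noise term is at most $\xi$ times a constant that does not depend on $v$ or $\xi$. As $\xi$ is arbitrary, eventually
$$\underline Q_{n+1}-4\epsilon\le Q_i\le\overline Q_{n+1}+4\epsilon\quad\text{wherever }\mathrm{sp}(v)\le R.$$
Together with $L_0\le V_i\le U_0$ and $L_0\le\min_a\overline Q_{n+1}$, this proves the claim for $n+1$.

By Theorem 3 and Lemma 2, both $\underline Q_n$ and $\overline Q_n$ tend to $Q^*$. They are 1-Lipschitz, so their convergence is uniform on bounded sets. ∎

### 5.3 Convergence for the episodic learner

The episodic learner visits only the addresses that its own table produces. Call $(q,v)$ *active* if the rates of the steps taken at node $q$ with vector $v$ sum to infinity.

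**Theorem 9.** *Let the rates be deterministic and non-increasing, with $\sum_i\lambda_i=\infty$ and $\sum_i\lambda_i^2<\infty$. Under (Pos), let $\eta<c_{\min}$. Almost surely, $(q_0,\mathbf 0)$ is active, and for every active $(q,v)$ and every $a\in A(q)$,*
$$\limsup_{i\to\infty}|Q_i(q,v,a)-Q^*(q,v,a)|\le\begin{cases}\eta\,Q^*(q,v,a)/c_{\min}&\text{under (Pos)},\\ \eta K&\text{under (Prop)}.\end{cases}$$

*Proof.* We use the conditional Borel–Cantelli lemma: for adapted $X_i\in[0,1]$, the sums $\sum X_i$ and $\sum\mathbb E[X_i\mid\mathcal F_{i-1}]$ almost surely diverge together.

Consider the steps that have some property, known at the step itself. Suppose that each is followed $\ell$ steps later by a visit to $(q',v')$ with conditional probability bounded away from zero. If these steps have infinite total rate, then $(q',v')$ is almost surely active. To see this, apply the lemma to each residue class modulo $\ell+1$, and use $\sum_i(\lambda_i-\lambda_{i+\ell})<\infty$.

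Countably many applications show that the following hold almost surely.

1. The pair $(q_0,\mathbf 0)$ is active, because of the restarts.
2. If $(q,v)$ is active, each entry $(q,v,a)$ is updated with infinite total rate. Moreover, $(q',v)$ is active for each possible move $q'$ from $q$.
3. If $(q,v)$ is active and $(e;r_1,\dots,r_k)$ is a possible call from $q$, then $(r_j,v)$ is active for each exit $j$ at which a run from $e$ can terminate.
4. If $(e,w)$ is inactive, the steps that call $e$ with address $w$ have finite total rate.

Assume first that, in every call, all exits can be reached from $e$. We prove by induction on $n$ that, at all active pairs,
$$L_n\le\liminf_iV_i\le\limsup_iV_i\le U_n.$$
Lemma 7 gives the case $n=0$.

Assume the claim for $n$, and fix an active $(q,v)$ and an action $a$. By Lemma 7, the late targets of this entry are bounded, and they read only finitely many addresses. Call an update of this entry *exceptional* if it reads an inactive pair. By 2–4, the exceptional updates have finite total rate. For every $\epsilon>0$, all other late targets lie between
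$$c(q,a)+L_n[o_i](v)-\eta-\epsilon\quad\text{and}\quad c(q,a)+U_n[o_i](v)+\eta+\epsilon.$$

Apply (♡) from a late $\xi$-quiet time. Since $\alpha_s\le\lambda_s$, the exceptional updates contribute at most a constant times the tail of a convergent series. By 2, we have $\pi\to0$. Letting $\epsilon$, $\xi$ and this tail tend to zero gives
$$\underline Q_{n+1}\le\liminf_iQ_i\le\limsup_iQ_i\le\overline Q_{n+1}$$
at $(q,v,a)$. The claim for $n+1$ follows as in Theorem 8. Theorem 3 and Lemma 2 then give the stated bounds.

Finally, suppose that some exit $j$ cannot be reached from the node $e$ of a call. In the vector passed to $e$, replace $U_n(r_j,v)$ by $U_0(r_j,v)$, both in $U_n[o]$ and in $\hat U_n$. Do the same for $L_n$. Lemma 7 bounds these coordinates whether or not $(r_j,v)$ is active, so the induction goes through. The proof of Theorem 3 also applies to the modified sequences: part (a) is unaffected, and (♣) still holds along every run, because that exit is never taken. ∎

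### 5.4 Divergence

Consider the RMDP with two exits, one action and initial node $\mathsf Y$ given below.

| Node | Cost | Outcomes |
|---|---|---|
| $\mathsf Y$ | $-1$ | call $(\mathsf C;\mathsf D,\mathsf Y)$ with probability $3/4$, call $(\mathsf Y;\mathsf Y,\mathsf Y)$ with probability $1/4$ |
| $\mathsf C$ | $0$ | exit 1 or exit 2, each with probability $1/2$ |
| $\mathsf D$ | $0$ | exit 1 |

A visit to $\mathsf Y$ directly causes $\frac34\cdot\frac12+\frac14\cdot2=\frac78$ further visits on average. So the RMDP is proper and $V^*(\mathsf Y,\mathbf 0)=-8$. However, an untouched entry of $\mathsf C$ behaves as if the cheaper exit were certain. This makes the branching supercritical, and the growing values keep moving the learner to untouched entries.

**Theorem 10.** *Number the steps from $i_0$ and let $\lambda_i=i^{-2/3}$. If $i_0$ is large enough and $\eta\le1/i_0$, then the episodic learner with a zero initial table and no floor satisfies $Q_i(\mathsf Y,\mathbf 0)\to-\infty$ with probability at least $1/2$.*

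*Proof.* The nodes $\mathsf Y$ and $\mathsf D$ are visited only with vector $\mathbf 0$, and $Q(\mathsf D,\mathbf 0)$ stays zero. Put $x=-Q(\mathsf Y,\mathbf 0)$.

Call the outcome $(\mathsf Y;\mathsf Y,\mathsf Y)$ a *split*. It adds $\lambda_i(1+x)$ to $x$. The other call adds $\lambda_i(1-g)$, where $g=Q(\mathsf C,(s,0))$ and $s$ is $x$ rounded to the grid. The value $g$ lies in $[0,s]$, so $x$ stays non-negative. Moreover, $g$ is at most $s$ times the total rate spent on its entry.

The node $\mathsf Y$ is visited at least every third step. So, with probability at least $1-\sum_{i\ge i_0}(3/4)^{\lfloor i^{1/6}/3\rfloor}\ge1/2$, every interval $[i,i+i^{1/6}]$ with $i\ge i_0$ contains a split. Assume this event, and cut the run into phases, each ending with a split.

Let a phase begin at step $i$ with $x=x_0$, and put $z=1+x_0$. We maintain the following invariant, which holds initially:

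> $z/i\ge1/i_0$, and no entry $(\mathsf C,(s,0))$ with $s\ge x_0-2z/i$ has been updated.

In particular, $\eta\le z/i$. The steps before the split have total rate $\Lambda\le i^{-1/2}$, so they use only addresses with $s\le x_0+\Lambda+\eta\le z$. An entry among these that was untouched at the start of the phase stays at most $z\Lambda$. While only such entries are read, the decreases of $x$ total at most $z\Lambda^2\le z/i$. The next address then has $s\ge x_0-2z/i$, so it too was untouched. By induction, this holds throughout the phase.

Let $\bar x$ be the largest value of $x$ in the phase before the split. All entries updated so far have $s\le\bar x+z/i$. The split has rate at least $\lambda_i/2$ and occurs when $1+x\ge z/2$. For large $i_0$, the new values therefore satisfy
$$x'\ge\bar x-z/i+\lambda_iz/4\ge\bar x+\lambda_iz/8,\qquad z'=1+x'\le4z.$$

The next phase begins at $i'\le i(1+2i^{-5/6})$. For large $i_0$, we have $\lambda_i/8>\max\{2i^{-5/6},\,9/i\}$. This gives $z'/i'\ge z/i$ and $\bar x+z/i<x'-2z'/i'$, so the invariant is preserved.

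Hence $z\to\infty$. Since $x$ falls by at most $z/i$ within a phase, $x\to\infty$. ∎

## 6 Sample Complexity

We now assume that any pair $(q,a)$ can be sampled. A *sweep* samples each pair once, in a fixed order.

### 6.1 Proper RMDPs

We run the sharing learner from the zero table, with a constant rate and a fixed grid. Each value $V_i(q,v)$ that it reads is clipped to $[\min v-K,\ \max v+K]$.

**Theorem 11.** *Assume (Prop), with $K$ known. Let $\epsilon,\rho\in(0,1)$ and $R\ge0$. For a suitable rate and grid, after*
$$\tilde O\big(k\,K^6(R+K^5)^2\,\epsilon^{-2}\big)$$
*sweeps, with probability at least $1-\rho$, the table is within $\epsilon$ of $Q^*$ wherever $\mathrm{sp}(v)\le R$. For fixed $k$, the number of arithmetic operations is polynomial in the size of the RMDP, $K$, $R$, $1/\epsilon$ and $\log(1/\rho)$.*

*Proof.* Use Theorem 3 with $b=B=K$ and $\theta=\epsilon/(2K)$. By Lemma 2, some $N=\tilde O(K^4)$ satisfies $(R+3K)\bar h_N\le\epsilon/2$. Put $R_n=R+2K(N-n)$. The grid has cap $R_0$ and mesh $\theta/3$. At grid vectors, all entries and targets, and the values of $TL_n$, $TU_n$, $L_n[o]$ and $U_n[o]$, lie in one interval of length $H=R_0+4K+2$.

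With rate $\lambda$, run $N$ epochs of $\ell=\lceil\lambda^{-1}\ln(3H/\theta)\rceil$ sweeps each. Consider the noise terms in (♡) that start at the end of epoch $n<N$, with $f=L_n[\cdot](v)$ or $f=U_n[\cdot](v)$ for a grid vector $v$. Since $\sum_s\alpha_s^2\le\lambda$, Hoeffding's inequality shows that all of them have absolute value at most $\theta/3$, except with probability
$$4\Big(\sum_q|A(q)|\Big)N^2\ell\,\Big(\frac{3R_0}{\theta}+1\Big)^k\exp\Big(-\frac{2\theta^2}{9\lambda H^2}\Big).$$
This is at most $\rho$ for a suitable $\lambda^{-1}=\tilde O(kH^2/\theta^2)$.

On the good event, we claim that $L_n\le V_i\le U_n$ wherever $\mathrm{sp}(v)\le R_n$, from the end of epoch $n$ onwards. Clipping gives the case $n=0$.

For the inductive step, targets at span at most $R_{n+1}$ read only vectors of span at most $R_n$. So (♡) applies from the end of epoch $n$. Once another epoch has passed, the initial term, the noise and the rounding each contribute at most $\theta/3$. Thus $\underline Q_{n+1}\le Q_i\le\overline Q_{n+1}$ wherever $\mathrm{sp}(v)\le R_{n+1}$, which proves the claim for $n+1$.

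After $N$ epochs, Theorem 3(b) bounds the error by $\epsilon$. The number of sweeps is $N\ell=\tilde O(kNH^2/\theta^2)$. Each sample updates at most $(3R_0/\theta+1)^k$ grid vectors. ∎

The *greedy strategy* of a table computes the vectors $v^V_\beta$ from $v=\mathbf 0$, as in Section 3, using the learnt function $V$. In state $(q,\beta)$ it minimises $Q(q,[v^V_\beta],\cdot)$.

**Corollary 12.** *Under (Prop), the greedy strategy is $\epsilon$-optimal with probability at least $1-\rho$ after $\tilde O(k\,\mathrm{poly}(K)\,\epsilon^{-2})$ sweeps. If $K$ is unknown, $Q^*$ can still be learnt in the limit almost surely.*

*Proof.* Suppose the table is within $\epsilon'\le1$ of $Q^*$ wherever $\mathrm{sp}(v)\le4KN$. By induction on $|\beta|<N$, the vector $v^V_\beta$ is within $\epsilon'|\beta|$ of $v^{V^*}_\beta$ and has span at most $4K|\beta|$.

Each of the first $N$ actions therefore loses at most $2N\epsilon'$ against the optimal action in its state. The rest of the run loses at most $2Kh_N$ in conditional expectation. So the total loss is at most $2NK\epsilon'+2K\bar h_N$. Choose $N=\tilde O(K^4)$ with $\bar h_N\le\epsilon/(4K)$, and apply Theorem 11 with accuracy $\epsilon'=\epsilon/(4NK)$.

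If $K$ is unknown, run the learner of Theorem 11 for $r=2,3,\dots$ with $K=R=r$, $\epsilon=1/r$ and $\rho=2^{-r}$. By the Borel–Cantelli lemma, almost surely all but finitely many of these runs succeed. ∎

### 6.2 Positive costs

Under (Pos), small optimal values do not lead to a polynomial bound.

**Theorem 13.** *For every $n\ge2$ there are two RMDPs that satisfy (Pos), with two exits, $n+4$ nodes, $c_{\min}=1$ and all $V^*(q,\mathbf 0)=O(n^2)$, such that the following holds. Any algorithm that estimates the optimal cost within $1/5$ with probability at least $2/3$ on both needs at least $2^n/3$ samples in the worst case.*

*Proof.* Put $\Gamma=8n(n+1)+1$. All calls have the return nodes $(\mathsf{fast},\mathsf{slow})$, which take exit 1 and exit 2, respectively. The node $\mathsf{slow}$ costs $\Gamma$, and every other step costs 1. The initial node calls $g_0$. The nodes $g_0,\dots,g_n$ have two actions.

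- *Quit* takes exit 2.
- *Go* at $g_l$, for $l<n$, takes exit 1 or calls $g_{l+1}$, each with probability $2^{-l-1}$. Otherwise it calls $g_l$. At $g_n$ it takes exit 1 with probability $\xi$, and otherwise calls $g_n$.

The first RMDP has $\xi=2^{-n}$ and the second has $\xi=2^{1-n}$. Quitting shows that $V^*(q,\mathbf 0)\le\Gamma+2$ for every node $q$.

Consider the first RMDP at $g_l$, with $s$ calls on the stack. Quitting costs $1+\Gamma s$. Always going takes at most $(n+1)2^l$ such steps on average, so it costs at most $s+2(n+1)2^l$. Hence an optimal strategy goes whenever $s\ge2^l/(4n)$.

Suppose that the controller always goes. It reaches $g_n$ with probability $2^{-n}$. On first entering $g_l$, for $l\ge1$, the stack size is at least the time spent at $g_{l-1}$. That time is geometric with mean $2^{l-1}$, independently of whether $g_n$ is reached. It is below $2^l/(4n)$ with probability at most $1/(2n)$. By a union bound, an optimal strategy enters $g_n$ with $s\ge2^n/(4n)$ with probability at least $2^{-n-1}$.

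From such a state, the optimal cost is $s+2^{n+1}-1$ in the first RMDP and at most $s+2^n-1$ in the second. From every other state at $g_n$, the second RMDP is no more costly, because exit 1 leaves the least possible remaining cost. So the optimal costs from the initial node differ by at least $1/2$.

A successful algorithm thus distinguishes the two RMDPs. With at most $S$ samples, the laws of its observations have total variation distance at most $S2^{-n}$. This distance must be at least $1/3$. ∎

## 7 Conclusion

The scaling argument developed for BMDPs extends to recursion with return values, once it is applied to a function of the exit vector. Positive costs and finite optimal values make Recursive Q-learning converge up to its mesh. Properness alone does not, but a floor repairs this, and sharing samples on a refining grid gives exact convergence.

We have not treated infinite optimal values, and the exponent of $K$ in Theorem 11 is not optimised. The table of the sharing learner also remains exponential in the number of exits, although the number of samples does not.
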